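# Entropy and Completeness of Structured Haar Scattering on Binary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Haar scattering of depth $J$ discards one sign for each pair of coefficients, in every layer. Cheng, Chen and Mallat recovered almost every real signal from $2^J$ such transforms, and conjectured that a number linear in $J$ is enough. Their argument excludes binary signals. We prove that for binary signals on $d>2^J$ vertices, a linear number of structured transforms is both necessary and sufficient. Each binary signal is determined, with high probability, by $O(J)$ transforms with independent random pairings. No family of fewer than $J/10$ structured transforms determines half of the signals having $2^{-J}d$ ones. The upper bound comes from an entropy conservation theorem: one structured transform keeps a fixed fraction of the entropy of independent fair bits, at any depth. For independent integer samples with a common log-concave distribution, this fraction tends to one as the variance grows. The results assume exact coefficients of all orders, and do not provide a fast reconstruction algorithm.

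*Keywords:* Haar scattering, deep networks, completeness, entropy, polarization, binary signals

*Math Subject Classification:* 94A12, 94A17, 68T05, 60G42

## 1 Introduction

A deep network builds invariants by removing information, and one would like to know how much remains at its output. For wavelet scattering networks [11], this has been studied through the energy of successive layers [13] and through separation capacity [9]. Haar scattering networks [5, 6] pose the question in its simplest form. Each layer groups coefficients in pairs and keeps their sum and their absolute difference, so that only the order inside each pair is lost.

A single Haar scattering is not invertible, and several are therefore aggregated in a bag. Theorem 2.2 of [6], and its version on graphs in [5], recover Lebesgue almost every signal from $2^J$ transforms of depth $J$. It is conjectured in [6] that a number linear in $J$ suffices. The theorem gives no information on signals with values in a finite alphabet, since they form a null set. Its proof explicitly leaves out signals taking two values. Yet these include black and white images and indicator functions of groups of vertices. On such signals coefficients are often tied, and no genericity argument is available.

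Section 2 shows that the conjectured growth rate is the exact one for binary signals, for structured networks on $d>2^J$ vertices. Each binary signal is recovered with high probability from $O(J)$ random transforms, and for some sparsity levels no choice of pairings does better. If a fixed fraction of errors is tolerated, the number of transforms needed for signals with $k$ ones is of order $\log(d/k)$, for $2^{-J}d\le k\le d/4$. In that range it does not depend on the depth. These statements neither imply nor follow from the conjecture for Lebesgue almost every signal, which is not our subject.

The upper bounds require that a transform keep many bits. Each layer may lose $d/2$ bits, so counting signs gives nothing on binary signals after two layers. Section 3 proves that the losses are summable over all layers, for independent integer samples with a common log-concave distribution. We follow the conditional entropy of a coefficient along a random path of the network. This is the method of Arıkan's polar codes [2], which Haghighatshoar, Abbe and Telatar applied to the Hadamard transform over the integers [10]. Their transform is invertible, and the conditional entropy is a martingale. With absolute values it is only a supermartingale, and the problem is to show that its mean does not tend to zero. We show that the lost signs become predictable from other coefficients, with an induction on the number of layers.

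Section 4 turns entropy conservation into recovery. Signals at a small distance are separated by sums alone, as in sparse recovery with random binary matrices [3]. For distant signals we use the fact that small subsets of the cube are unstable under noise [1, 12]. The two longer proofs are in the appendices.

Logarithms and entropies are in base $2$. The letters $c,C$ denote positive absolute constants which may change from line to line, whereas numbered constants are fixed. The constants in the upper bounds are very large, and we have not tried to optimize them.

## 2 Structured Haar Scattering of Binary Signals

### 2.1 Structured networks

We use the structured networks of [6, Section 3.1]. Signals are defined on a set $V$ of $d$ vertices, where $d$ is a power of $2$. The layer $S_jx$ has $2^{-j}d$ rows of length $2^j$, and $S_0x(n,0)=x(n)$. A pairing $\pi_j$ of the rows defines the next layer:

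$$
\begin{aligned}
S_{j+1}x(n,2q)&=S_jx(\pi_j(2n),q)+S_jx(\pi_j(2n+1),q),\\
S_{j+1}x(n,2q+1)&=|S_jx(\pi_j(2n),q)-S_jx(\pi_j(2n+1),q)|.
\end{aligned}\tag{1}
$$

Row $n$ of $S_jx$ depends on the values of $x$ in a set $V_{j,n}$ of $2^j$ vertices, and these sets form nested partitions of $V$. The number of output rows is

$$M=2^{-J}d .$$

The order zero coefficient $S_jx(n,0)$ is the sum of $x$ over $V_{j,n}$. For $r\le J$, the coefficients $S_Jx(n,q)$ with $q<2^{J-r}$ form a structured scattering of depth $J-r$ of the vector of sums $(S_rx(n,0))_n$.

Structured networks are the ones in which depth forces invariance. A free network may repeat the same pairing in every layer, and it then holds the same information as its first layer.

A *random transform* is a map $x\mapsto S_J(x\circ\omega)$, where $S_J$ is fixed and $\omega$ is a uniform random permutation of $V$. This amounts to drawing all pairings uniformly. Such pairings are in general not connected in a given graph.

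### 2.2 Complete representation with a linear bag

A *bag* of $T$ structured transforms of depth $J$ is written $\Phi x=(S^1_Jx,\dots,S^T_Jx)$. It *recovers* $x\in\{0,1\}^d$ if no other binary signal $y$ satisfies $\Phi y=\Phi x$. In that case no other $y\in[0,1]^d$ does either. Indeed, $\Phi y$ determines $\sum_v y(v)$, and also $\|y\|^2=2^{-J}\|S_Jy\|^2$. Hence $\Phi y=\Phi x$ forces $\sum_v y(v)(1-y(v))=0$.

Let $\mathcal B_k$ be the set of binary signals with $k$ ones. The next theorem gives the order of growth of the number of transforms.

**Theorem 2.1.** *Let $1\le J<\log d$.*

*(i) If $T\ge CJ$, then for each $x\in\{0,1\}^d$, a bag of $T$ independent random transforms recovers $x$ with probability at least $1-2^{-cT}$.*

*(ii) Let $M\le k\le d/2$. If a bag of $T$ structured transforms recovers at least half of the signals of $\mathcal B_k$, then $T\ge\frac1{10}\log(d/k)$. For $k=M$ this gives $T\ge J/10$.*

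By averaging, for any probability distribution on binary signals, some fixed bag of $O(J)$ transforms succeeds with probability at least $1/2$. Part (ii) shows that this order cannot be improved. We do not claim that one bag recovers all binary signals simultaneously. The condition $J<\log d$ is needed, because at full depth all signals of $\mathcal B_1$ have the same transform.

The absolute differences are essential in (i). The order zero coefficients of a binary signal take at most $(2^J+1)^M$ values per transform. Recovering half of $\{0,1\}^d$ from them alone would require $T\ge 2^{J-1}/(J+1)$.

When some errors are allowed, the depth is replaced by the logarithm of the sparsity.

**Theorem 2.2.** *Let $1\le J<\log d$ and $1\le k\le d/4$.*

*(i) Let $0<\epsilon\le1$, $x\in\mathcal B_k$, and let $\Phi$ be a bag of $T\ge C\log\frac{d}{\epsilon k}$ independent random transforms. With probability at least $1-2^{-cT}$, every binary $y$ with $\Phi y=\Phi x$ satisfies $\|x-y\|_1\le\epsilon k$.*

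*(ii) Let $k\ge M$, and let $\Phi$ be any bag of $T$ structured transforms. If a binary estimate $\hat x$ computed from $\Phi x$ satisfies $\|\hat x-x\|_1\le k/2$ for at least half of the $x\in\mathcal B_k$, then $T\ge\frac1{20}\log(d/k)-1$.*

For example, $99\%$ of the samples of a signal with $d/4$ ones are recovered from a number of transforms which depends neither on $J$ nor on $d$. The lower bounds are proved next, and the upper bounds in Section 4.3.

### 2.3 Information in a sparse signal

A signal of $\mathcal B_k$ carries at least $\log(d/k)$ bits for each of its ones. The following proposition shows that a deep structured transform keeps at most five of them.

**Proposition 2.1.** *If $M\le k\le d/2$ and $x$ is uniform in $\mathcal B_k$, then $H(S_Jx)\le5k$.*

*Proof.* Let $r=\lfloor\log(d/k)\rfloor$, so that $1\le r\le J$ and $k\le 2^{-r}d<2k$. It suffices to encode $S_rx$. Number the vertices so that all the $V_{j,n}$ are intervals, and let $v_1<\dots<v_k$ be the positions of the ones. Let $b_n$ be the number of ones in $V_{r,n}$. For $i<k$, let $g_i$ be the number of levels $j\in\{1,\dots,r\}$ at which $v_i$ and $v_{i+1}$ belong to the same set $V_{j,n}$.

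The $g_i$ specify how the list $v_1,\dots,v_k$ is cut into groups at each level $j\le r$. The $b_n$ specify which group lies in $V_{r,n}$. A set containing no one has a zero row, and (1) is symmetric in the two paired rows. By induction on $j$, the row of a set thus depends only on the nested grouping of its ones. So $(b_n)$ and $(g_i)$ determine $S_rx$.

Two ones belong to the same set of level $j$ with probability $(2^j-1)/(d-1)\le 2^j/d$. Hence

$$\mathbb E\sum_i g_i\le\binom k2\sum_{j=1}^r\frac{2^j}{d}\le \frac{k^22^r}{d}\le k .$$

Encode each integer $m$ in unary, with $m+1$ bits. The $b_n$ take at most $3k$ bits, and the $g_i$ at most $2k$ bits on average. ∎

*Proof of Theorems 2.1(ii) and 2.2(ii).* For $x$ uniform in $\mathcal B_k$, the proposition gives $H(\Phi x)\le5kT$. If half of the signals are recovered, then

$$H(\Phi x)\ge\tfrac12\log\tbinom dk\ge\tfrac k2\log(d/k),$$

which proves Theorem 2.1(ii).

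A Hamming ball of radius $k/2$ contains at most $(2ed/k)^{k/2}$ points. Theorem 2.2(ii) is trivial if $d/k\le2e$. Otherwise Fano's inequality gives

$$H(\Phi x)\ge\tfrac12\Big(k\log\tfrac dk-\tfrac k2\log\tfrac{2ed}{k}\Big)-1,$$

and dividing by $5k$ proves the claim. ∎

## 3 Entropy of a Deep Haar Scattering

### 3.1 Entropy conservation

A distribution $P$ on $\mathbb Z$ is *log-concave* if its support is an interval and $P(z)^2\ge P(z-1)P(z+1)$ for all $z$. Binomial and Poisson distributions are examples, as are uniform distributions on intervals. This class is closed under convolution [4, Corollary 4.3]. If $Z$ is log-concave with standard deviation $\sigma>0$ and $a=\log\sigma$, then

$$\max_z\Pr[Z=z]\le2^{-a},\qquad\text{and}\qquad H(Z)\le a+3\ \text{ if } a\ge0. \tag{2}$$

These follow from the bounds $\max_z\Pr[Z=z]\le2/\sqrt{1+4\sigma^2}$ and $H(Z)\le\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$, in [4, Theorem 1.1 and Proposition 3.1].

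The following theorem bounds the entropy lost per sample, uniformly in the depth.

**Theorem 3.1.** *Let $\gamma=1/600$. There is an absolute constant $C_0$ with the following property. Let the $x(v)$ be independent copies of a log-concave integer variable $Z$, with standard deviation $\sigma\ge2$. Then every structured Haar scattering of depth $0\le J\le\log d$ satisfies*

$$H(S_Jx)\ge d\,\big(H(Z)-C_0(\log\sigma)^{1-\gamma}\big).$$

Since $H(Z)\ge\log\sigma$ by (2), the fraction of entropy that is kept tends to $1$ as $\sigma$ grows. The first few layers turn bits into binomial variables, which gives the following consequence.

**Corollary 3.1.** *If the $x(v)$ are independent fair bits, then every structured Haar scattering of depth $0\le J\le\log d$ satisfies $H(S_Jx)\ge cd$.*

*Proof.* Fix $r$ so large that Theorem 3.1 guarantees one bit per sample when $Z$ is a sum of $2^r$ fair bits. If $J\ge r$, apply it to the $2^{-r}d$ sums $S_rx(n,0)$. If $J<r$, the parities of the $2^{-J}d$ order zero coefficients are independent fair bits. In both cases $H(S_Jx)\ge2^{-r}d$. ∎

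The rest of this section prepares the proof of Theorem 3.1, which is completed in Appendix A.

### 3.2 Conditional entropy along a path

A *source* is a pair $(Z,Y)$ of discrete random variables, where $Z$ is integer valued, non-constant and log-concave. The variable $Y$ is side information. We write $a$ for the logarithm of the standard deviation of $Z$, and $h=H(Z\mid Y)$. With an independent copy $(Z',Y')$, a source has two children:

$$Z^+=Z+Z',\quad Y^+=(Y,Y'),\qquad\quad Z^-=|Z-Z'|,\quad Y^-=(Y,Y',Z+Z').$$

The *loss* of the source is

$$\lambda=H(Z,Z'\mid Z^+,Z^-,Y,Y').$$

Since $Z^+$ and $Z^-$ determine the unordered pair $\{Z,Z'\}$, we have $0\le\lambda\le1$. The chain rule gives

$$h^++h^-=2h-\lambda. \tag{3}$$

Conditioning on $Z'$ also shows that $h^+\ge h$. The next lemma shows that $a$ increases on average.

**Lemma 3.1.** *Both children are sources. They satisfy $a^+=a+\frac12$ and $a-\frac3{10}\le a^-\le a+\frac12$.*

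*Proof.* The variables $Z+Z'$ and $Z-Z'$ are log-concave. The distribution $g$ of $Z-Z'$ is symmetric, so that of $Z^-$ is $g(0),2g(1),2g(2),\dots$, which is log-concave too. Let $Q$ be the quantile function of $Z$. The Cauchy–Schwarz inequality gives the classical bound on the mean difference [8]:

$$\mathbb E|Z-Z'|=2\int_0^1(2u-1)\,(Q(u)-\mathbb EZ)\,du\le\frac{2\sigma}{\sqrt3}.$$

The variance of $Z^-$ is $2\sigma^2-(\mathbb E|Z-Z'|)^2$, so it lies between $\frac23\sigma^2$ and $2\sigma^2$. Finally $\frac12\log\frac23>-\frac3{10}$. ∎

Iterating defines a source $(Z^w,Y^w)$ for each word $w$ in the letters $+$ and $-$. Draw the letters independently and uniformly, and let $a_t,h_t,\lambda_t$ be the quantities attached to the first $t$ letters. By (3) and Lemma 3.1, conditionally on the first $t$ letters,

$$\mathbb E\,h_{t+1}=h_t-\tfrac12\lambda_t,\qquad \mathbb E\,a_{t+1}\ge a_t+\tfrac1{10}. \tag{4}$$

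Suppose that the initial $Y$ is constant and that the $x(v)$ are independent copies of $Z$. A row of $S_Jx$ is then the vector $(Z^w)_w$ over words of length $J$, where the two copies used at each step come from the two paired rows. Order the words lexicographically, with $+$ before $-$. By induction on the length, $Y^w$ determines all the $Z^{w'}$ with $w'<w$. The entropy of a row is therefore at least $\sum_wH(Z^w\mid Y^w)$. Since the rows are independent,

$$d^{-1}H(S_Jx)\ \ge\ \mathbb E\,h_J\ =\ H(Z)-\tfrac12\,\mathbb E\sum_{t<J}\lambda_t. \tag{5}$$

We must thus bound the expected total loss along an infinite path.

### 3.3 Predicting the signs

The order of a pair can be guessed when the side information confines $Z$ to a set which $Z'$ is unlikely to hit. The following lemma gives two forms of this idea. The first holds as soon as $h<a$, and its proof splits a distribution in two parts, in the spirit of [10, Lemma 2]. The second is stronger when $h$ is much smaller than $a$.

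**Lemma 3.2.** *Every source satisfies*

$$\lambda\le2\sqrt{\frac{h^+-h+1}{a-h}}\qquad\text{if } a>h, \tag{6}$$

$$\lambda\le C\,(h/a)^{3/2}+C\,2^{-3a/8}\qquad\text{if } a>0. \tag{7}$$

*Proof.* Suppose that $(Z,Z')$ can be guessed from the unordered pair and $(Y,Y')$, with error probability $\epsilon$. Then $\lambda$ is at most the binary entropy of $\epsilon$, which is bounded by $2\sqrt\epsilon$ and by $C\epsilon^{3/4}$. Let $\mu$ and $\mu'$ be the conditional distributions of $Z$ given $Y$ and of $Z'$ given $Y'$.

To prove (6), guess that $Z$ is the element of the pair with the larger value of $\mu$. An error requires $\mu(Z')\ge\mu(Z)$, and at most $1/\mu(Z)$ integers satisfy this inequality. Since $Z'$ is independent of $(Z,Y)$, it follows from (2) that the error probability is at most

$$\theta=\mathbb E\min\big(1,\,2^{-a}/\mu(Z)\big).$$

Hence $\lambda\le2\sqrt\theta$.

Let $B$ be a bit such that $\Pr[B=1\mid Z,Y]=\min(1,2^{-a}/\mu(Z))$, with $(Z,Y,B)$ independent of $(Z',Y')$. Put $\theta_Y=\Pr[B=1\mid Y]$, whose mean is $\theta$. Given $Y$ and $B=1$, all atoms of $Z$ are at most $2^{-a}/\theta_Y$. We bound $H(Z+Z'\mid Y,Y',B)$ from below by conditioning further on $Z'$ when $B=1$, and on $Z$ when $B=0$. This gives

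$$h^+\ge\mathbb E\big[\theta_Y(a+\log\theta_Y)\big]+(1-\theta)h\ \ge\ h+\theta(a-h)-1,$$

and (6) follows.

To prove (7), let $U=\{z:\mu(z)>2^{-a/2}\}$, and define $U'$ from $\mu'$ in the same way. Markov's inequality applied to $\log(1/\mu(Z))$ gives $\Pr[Z\notin U]\le2h/a$. Since $|U|\le2^{a/2}$, we also have $\Pr[Z'\in U]\le2^{-a/2}$. The same bounds hold with the two copies exchanged.

Guess an ordering $(u,u')$ of the pair such that $u\in U$ or $u'\in U'$, if there is one. The true ordering qualifies unless both $Z\notin U$ and $Z'\notin U'$, and these two events are independent. The reverse ordering qualifies only if $Z'\in U$ or $Z\in U'$. The error probability is thus at most $(2h/a)^2+2\cdot2^{-a/2}$, which gives (7). ∎

### 3.4 Sublinear loss over many layers

On rare paths $h_t$ may be close to $a_t$, and Lemma 3.2 then gives nothing. These paths cannot be neglected, because they may carry most of $\mathbb Eh_t$. We control them by dropping the side information and starting again. The next lemma shows that after such a restart, the conditional entropy can fall by only a bounded amount per layer.

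**Lemma 3.3.** *If the initial $Y$ is constant, then $h_t\ge a_0-2t$ on every path.*

*Proof.* For a pair $(Z,Y)$ with joint distribution $P$ and an integer $m\ge1$, let

$$\delta_m(Z,Y)=\sum_{y,z}|P(z+m,y)-P(z,y)|.$$

This is the $\ell^1$ distance between the distributions of $(Z+m,Y)$ and $(Z,Y)$. Summing along the residue class of a maximizer shows that $\sum_y\max_zP(z,y)\le\delta_m/2$. By Jensen's inequality,

$$H(Z\mid Y)\ge\log\big(2/\delta_m(Z,Y)\big). \tag{8}$$

The initial distribution is unimodal, so $\delta_1\le2\cdot2^{-a_0}$ by (2).

Shifting $Z$ alone shows that $\delta_m(Z^+,Y^+)\le\delta_m(Z,Y)$. Shifting $Z$ by $m$ and $Z'$ by $-m$ does not change $Y^-$, and so

$$\delta_{2m}(Z-Z',Y^-)\le2\delta_m(Z,Y).$$

Now restrict a nonnegative summable sequence $f$ to a half line. This does not increase $\sum_z|f(z+2m)-f(z)|$, because in each residue class the new jump is at most the sum of the increments that were removed. Given $Y^-$, the distribution of $|Z-Z'|$ is a sum of two such restrictions, one of them reflected. Hence $\delta_{2m}(Z^-,Y^-)\le4\delta_m(Z,Y)$.

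If $w$ contains $i$ letters $-$, we obtain $\delta_{2^i}(Z^w,Y^w)\le2\cdot4^i\,2^{-a_0}$. The claim follows from (8). ∎

Let $\Lambda(K)$ be the supremum of $\mathbb E\sum_{t<K'}\lambda_t$ over all integers $K'\le K$ and all sources with $a_0\ge K'$. It is nondecreasing, and $\Lambda(K)\le K$. Replacing the initial $Y$ by a constant replaces each $Y^w$ by a function of it, which can only increase the losses. The supremum may therefore be taken over sources with constant $Y$.

The following proposition is the main step. It shows that doubling the number of layers multiplies the loss by less than two.

**Proposition 3.1.** *With $\beta=1/200$, we have $\Lambda(K)\le CK^{1-\beta}$ for all $K\ge1$.*

*Proof.* We show that for $K\ge120$,

$$\Lambda(2K)\le1.99\,\Lambda(K)+CK^{3/4}. \tag{9}$$

The proposition follows by iteration and monotonicity, since $2^{3/4}<1.99<2^{1-\beta}$.

It suffices to consider $K<K'\le2K$ and a source with constant $Y$ and $a_0\ge K'$. For $t\le K'$, Lemma 3.1 gives $K'-t\le a_t\le a_0+t/2$. By (2) and Lemma 3.3,

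$$a_0-2t\le h_t\le a_t+3. \tag{10}$$

The gap $\Delta_t=a_t-h_t$ thus lies in $[-3,5K]$. By (4), $\Delta_t-t/10$ is a submartingale.

Let $\tau$ be the first time $t\in[K,K')$ at which $\Delta_t<K/40$, and let $\tau=K'$ if there is none. Optional stopping gives

$$\frac K{10}-3\le\mathbb E\Delta_\tau\le\frac K{40}+5K\Pr[\tau=K'].$$

Since $K\ge120$, it follows that $\Pr[\tau=K']\ge1/100$.

The expected loss over $0\le t<K$ is at most $\Lambda(K)$. On the event $\tau<K'$, the source reached at time $\tau$ has $a_\tau\ge K'-\tau$, and $K'-\tau\le K$. The expected loss over $\tau\le t<K'$ is therefore at most $0.99\,\Lambda(K)$.

It remains to treat $K\le t<\tau$. Let $g_t=h_t^+-h_t\ge0$, where $h_t^+$ is the conditional entropy of the $+$ child of the source at time $t$. By (6),

$$\lambda_t\le2\sqrt{40(g_t+1)/K}\qquad\text{for }K\le t<\tau .$$

By (4) and (10), $R_t=a_0+K+3-h_t$ is a submartingale with values in $[0,5K+3]$ for $t\le K'$. Its increment equals $-g_t$ with conditional probability at least $1/2$. Hence $\mathbb ER_{t+1}^2-\mathbb ER_t^2\ge\frac12\mathbb Eg_t^2$, and

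$$\mathbb E\sum_{t<K'}g_t^2\le2(5K+3)^2\le72K^2 .$$

Hölder's inequality now gives

$$\mathbb E\sum_{K\le t<\tau}\lambda_t\le2\sqrt{\frac{40}K}\,\Big(K+K^{3/4}(72K^2)^{1/4}\Big)\le CK^{3/4}.$$

Adding the three contributions proves (9). ∎

## 4 Recovery with Random Pairings

Throughout this section $1\le J<\log d$, so that $M\ge2$. Signals with different numbers of ones have different transforms. For two distinct signals $x,y\in\mathcal B_k$ we write

$$2s=\|x-y\|_1,\qquad \ell=\min(2s,\,d-2s).$$

Thus $\ell$ is the distance from $y$ to the nearer of $x$ and $1-x$. We bound the probability that a random transform fails to separate $x$ from $y$, first with order zero coefficients and then with coefficients of higher order.

### 4.1 Separation by sums

Order zero coefficients separate signals efficiently as long as $s$ is at most of order $M$.

**Lemma 4.1.** *Let $\psi$ be the probability that a random transform gives $x$ and $y$ the same order zero coefficients. Then $\psi\le(7/8)^{\min(s,M/8)}$. If $s\le M$, then also $\psi\le(es/M)^s$.*

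*Proof.* A random transform distributes the vertices uniformly among $M$ sets of size $2^J$. If all sums agree, then each set which meets the support of $x-y$ contains at least two of its $2s$ points. For $s\le M$, the support then lies in a union of $s$ sets. This has probability at most $\binom Ms(s/M)^{2s}\le(es/M)^s$.

For the first bound, let $u_1,\dots,u_s$ and $v_1,\dots,v_s$ be the vertices where $x-y$ equals $1$ and $-1$ respectively. Let $\mathbf e(u)\in\mathbb R^M$ be the unit vector indexed by the set which receives $u$. The sums agree exactly when

$$\sum_i\big(\mathbf e(u_i)-\mathbf e(v_i)\big)=0.$$

Exchanging $u_i$ and $v_i$ preserves the distribution, so we may give independent random signs to the terms. Hence $\psi\le\mathbb E\,2^{-R}$, where $R$ is the rank of the family of terms.

Place $u_1,v_1,u_2,v_2,\dots$ in turn. For $i\le\min(s,\lceil M/8\rceil)$, fewer than $M/4$ vertices are placed before $u_i$. So $u_i$ falls in an empty set with conditional probability at least $3/4$. Then $v_i$ joins it with probability at most $(d/2-1)/(7d/8-1)\le4/7$. The rank therefore increases with conditional probability at least $1/4$, and each such step multiplies $\mathbb E\,2^{-R}$ by at most $7/8$. ∎

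### 4.2 Separation by higher order coefficients

The exponent in Lemma 4.1 stops growing at $M$. The next proposition gives an exponent proportional to $\ell$, on an event which does not depend on $y$. It is derived from Theorem 3.1 in Appendix B.

**Proposition 4.1.** *There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. If $C_1M\le k\le d/2$, then there is a set $G\subset\{0,1\}^d$ such that for all distinct $x,y\in\mathcal B_k$ and a uniform permutation $\omega$,*

$$\Pr[x\circ\omega\in G]\ge\tfrac34,\qquad \Pr\big[x\circ\omega\in G,\ S_J(x\circ\omega)=S_J(y\circ\omega)\big]\le256\cdot2^{-c_1\ell}.$$

The distance to $1-x$ enters because $S_Jx$ and $S_J(1-x)$ differ only in their order zero coefficients, which add up to $2^J$.

### 4.3 Bagging

We now combine the two estimates with a union bound over $y$.

*Proof of Theorem 2.1(i).* By the preceding remark, $\Phi x=\Phi y$ if and only if $\Phi(1-x)=\Phi(1-y)$. Constant signals are recovered from their sums. We may thus assume that $x\in\mathcal B_k$ with $1\le k\le d/2$. Let $C_2=\max(2C_1,20/c_1)$. We divide the other signals $y\in\mathcal B_k$ into three ranges.

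*First range: $s\le M/8$.* For a given $s$, the number of signals $y$ is at most

$$\binom d{2s}\le\Big(2^{J+2}\frac M{es}\Big)^{2s}.$$

By Lemma 4.1, each satisfies $\Phi y=\Phi x$ with probability at most $(es/M)^{sT}$. Since $es/M\le1/2$, the total probability is at most $\sum_{s\ge1}2^{(2J+6-T)s}$. This is at most $2^{-cT}$ for $T\ge CJ$.

*Second range: $s>M/8$ and $\ell\le C_2M$.* The number of such $y$ is at most

$$2\sum_{i\le C_2M}\binom di\le2\cdot2^{C_2JM}(1+2^{-J})^d\le2e^M2^{C_2JM}.$$

By Lemma 4.1, each satisfies $\Phi y=\Phi x$ with probability at most $(7/8)^{MT/8}$. The total is again at most $2^{-cT}$ for $T\ge CJ$.

*Third range: $\ell>C_2M$.* If this range is not empty, then $k\ge\ell/2>C_1M$, and Proposition 4.1 applies. Call a transform good if its permutation satisfies $x\circ\omega\in G$. By Hoeffding's inequality, at least half of the transforms are good, except with probability $e^{-T/8}$.

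Since $c_1\ell\ge20$, we have $256\cdot2^{-c_1\ell}\le\frac14\,2^{-c_1\ell/2}$. Sum over the at most $2^T$ possible sets of good transforms. The probability that $\Phi y=\Phi x$ and that at least half of the transforms are good is then at most

$$2^T\big(\tfrac14\,2^{-c_1\ell/2}\big)^{T/2}=2^{-c_1\ell T/4}.$$

At most $2(ed/\ell)^\ell$ signals have a given value of $\ell$. So for any $\ell_0$ with $C_2M\le\ell_0\le d/2$,

$$\Pr\big[\Phi y=\Phi x\text{ for some }y\text{ with }\ell>\ell_0\big]\le e^{-T/8}+2\sum_{\ell>\ell_0}\Big(\frac{ed}{\ell_0}\,2^{-c_1T/4}\Big)^{\ell}. \tag{11}$$

The right side is at most $2^{-cT}$ when $T\ge C\log(ed/\ell_0)$. For $\ell_0=C_2M$ we have $\log(ed/\ell_0)\le J+2$.

Adding the three bounds and adjusting the constants completes the proof. ∎

*Proof of Theorem 2.2(i).* Since $k\le d/4$, we have $\ell=\|x-y\|_1$ for all $y\in\mathcal B_k$, and $\log\frac d{\epsilon k}\ge2$. If $\epsilon k\ge C_2M$, apply (11) with $\ell_0=\epsilon k$. Otherwise

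$$J\le\log\frac d{\epsilon k}+\log C_2\le C\log\frac d{\epsilon k},$$

and Theorem 2.1(i) gives exact recovery. ∎

## A Proof of Theorem 3.1

Start from $Z$ with constant side information, and let $A=a_0=\log\sigma$. If $1\le A<80$, then $H(Z)\le83$ by (2), and the theorem holds with any $C_0\ge83$. Suppose that $A\ge80$, so that $h_0\le2A$. By (5), it is enough to prove

$$\mathbb E\sum_{t\ge0}\lambda_t\le CA^{1-\beta/3}, \tag{A.1}$$

because $\gamma=\beta/3$.

We cut the path into windows of increasing length. Let $t_0=0$, and define

$$K_i=\lfloor(A+t_i)/40\rfloor,\qquad t_{i+1}=t_i+K_i .$$

Then $K_i\ge(A+t_i)/80$, and hence

$$K_i\ge\frac A{80}\Big(\frac{81}{80}\Big)^i. \tag{A.2}$$

Fix a window $[t_i,t_{i+1})$ and write $K=K_i$. Let $E$ be the event $a_{t_i}\ge2K$. By Lemma 3.1, $a_t\ge A+\xi_1+\dots+\xi_t$, where the $\xi_j$ are independent and uniform in $\{\frac12,-\frac3{10}\}$. Since $2K\le(A+t_i)/20$, the complement of $E$ implies

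$$\sum_{j\le t_i}\big(\xi_j-\tfrac1{10}\big)\le-\frac{A+t_i}{20}.$$

Hoeffding's inequality gives $\Pr[E^c]\le e^{-(A+t_i)/128}\le e^{-K/4}$. The contribution of $E^c$ to the expected loss in the window is thus at most $Ke^{-K/4}$.

On $E$, Lemma 3.1 gives $a_t\ge K$ throughout the window. Let $u=K^{1-2\beta/3}$. Let $\tau$ be the first time in the window at which $h_t\ge u$, and let $\tau=t_{i+1}$ if there is none. Since $h_t$ is a nonnegative supermartingale, $\Pr[\tau<t_{i+1}]\le2A/u$.

On $E\cap\{\tau<t_{i+1}\}$, the source at time $\tau$ satisfies $a_\tau\ge K\ge t_{i+1}-\tau$. Proposition 3.1 therefore gives

$$\mathbb E\Big[1_E\sum_{\tau\le t<t_{i+1}}\lambda_t\Big]\le\frac{2A}{u}\,\Lambda(K)\le CAK^{-\beta/3}.$$

On $E$ and before $\tau$, inequality (7) gives

$$\lambda_t\le Cu^{1/2}K^{-3/2}h_t+C2^{-3K/8}.$$

Since $\mathbb Eh_t\le2A$,

$$\mathbb E\Big[1_E\sum_{t_i\le t<\tau}\lambda_t\Big]\le CA\,(u/K)^{1/2}+CK2^{-3K/8}\le CAK^{-\beta/3}.$$

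The expected loss in window $i$ is thus at most $CAK_i^{-\beta/3}$. Summing over $i$ with (A.2) proves (A.1). ∎

## B Proof of Proposition 4.1

The proof compares a random permutation with independent samples, on half of the vertices. Theorem 3.1 shows that most level sets of the transform have exponentially small measure. A trace bound then shows that noise moves a signal out of its level set.

We begin with a comparison between sampling with and without replacement, of the kind studied in [7].

**Lemma B.1.** *Color $V$ with $\kappa$ colors, where $N_i$ vertices have color $i$, and permute the colors uniformly. Consider an event which depends only on the colors of a fixed half of $V$. Its probability is at most $4^\kappa$ times its probability under independent colors with distribution $(N_i/d)_i$.*

*Proof.* We may assume that all $N_i\ge1$. The permuted coloring is the independent coloring of $V$, conditioned on having counts $(N_i)$. Let $P_\eta(j)=e^{-\eta}\eta^j/j!$, and write multinomial probabilities as ratios of Poisson probabilities. For a coloring of the fixed half with counts $n_i\le N_i$, the ratio of its probabilities under the two distributions is

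$$\frac{P_d(d)}{P_{d/2}(d/2)}\prod_i\frac{P_{N_i/2}(N_i-n_i)}{P_{N_i}(N_i)} .$$

The first factor is at most $1$, because $P_n(n)$ decreases with $n$. By (2), $P_{N_i/2}(j)\le\sqrt{2/N_i}$ for all $j$. By Stirling's bound, $P_{N_i}(N_i)\ge1/(e\sqrt{N_i})$. Each factor of the product is thus at most $e\sqrt2<4$. ∎

**Choice of a scale.** Fix $a_*\ge1$ such that $a-64C_0a^{1-\gamma}\ge2$ for all $a\ge a_*$, and let $C_1=2\cdot4^{a_*}$. Put $p=k/d\le1/2$. Let $r$ be the smallest integer such that $2^rp(1-p)\ge4^{a_*}$. Then $r\ge1$ and $2^rp<4\cdot4^{a_*}$. The hypothesis $k\ge C_1M$ implies $r\le J$.

Let $V'$ be the union of $M/2$ of the sets $V_{J,n}$. It contains $N$ sets $V_{r,n}$, where

$$N=2^{-r-1}d\ge\frac{k}{8\cdot4^{a_*}}. \tag{B.1}$$

For a binary signal on $V'$, let $z\in\mathbb Z^N$ be the vector of its sums over these sets. Let $F$ be the structured scattering of $z$ of depth $J-r$. It consists of coefficients of $S_J$, so two signals with the same $S_J$ have the same $F$.

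**Level sets are small.** Let $\nu$ be the distribution of independent Bernoulli variables with mean $p$ on $V'$. Under $\nu$, the entries of $z$ are independent binomial variables, whose standard deviation $2^a$ satisfies $a\ge a_*$. Theorem 3.1 gives $H(z\mid F)\le C_0a^{1-\gamma}N$.

This conditional entropy is the mean of the nonnegative variable $\log(\nu(F)/\nu(z))$, where $\nu(F)$ and $\nu(z)$ denote the probabilities of the observed values. By (2), $\nu(z)\le2^{-aN}$. Markov's inequality then shows that, with probability at least $63/64$,

$$\nu(F)\le2^{-(a-64C_0a^{1-\gamma})N}\le4^{-N}.$$

Let $\mathcal A$ be the family of level sets of $F$ in $\{0,1\}^{V'}$ whose measure is at most $4^{-N}$. Let $G$ be the set of signals whose restriction to $V'$ belongs to one of them. Lemma B.1 with two colors gives $\Pr[x\circ\omega\notin G]\le16/64$, which is the first claim.

**Instability under noise.** Color each vertex $v$ by the pair $(x(v),y(v))$. Drawing independent colors on $V'$ gives two signals $X,X'$, each with distribution $\nu$. At each vertex their correlation is

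$$\rho=1-\frac{sd}{k(d-k)} .$$

By Lemma B.1 with four colors, the second probability in the proposition is at most $256$ times

$$Q(\rho)=\sum_{A\in\mathcal A}\Pr[X\in A,\ X'\in A].$$

For $I\subset V'$, let

$$\phi_I(X)=\prod_{v\in I}\frac{X(v)-p}{\sqrt{p(1-p)}}.$$

These functions form an orthonormal basis of $L^2(\nu)$, and

$$Q(\rho)=\sum_{m\ge0}w_m\rho^m,\qquad w_m=\sum_{A\in\mathcal A}\sum_{|I|=m}\langle1_A,\phi_I\rangle^2 .$$

The $w_m$ are nonnegative and their sum is at most $1$. We use this polynomial to define $Q$ on all of $[-1,1]$.

Let $\mathcal T$ be the positive operator defined by $\mathcal T\phi_I=2^{-|I|}\phi_I$. The functions of $z$ form the tensor product of $N$ spaces of symmetric functions, one for each set $V_{r,n}\subset V'$. Each factor has a basis of eigenfunctions $\sum_{I\subset V_{r,n},\,|I|=m}\phi_I$, with eigenvalues $2^{-m}$ for $0\le m\le2^r$. The trace of $\mathcal T$ on functions of $z$ is therefore at most $2^N$.

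The functions $f_A=1_A/\sqrt{\nu(A)}$, for $A\in\mathcal A$, are orthonormal functions of $z$. Hence

$$Q(1/2)=\sum_{A\in\mathcal A}\nu(A)\,\langle f_A,\mathcal Tf_A\rangle\le4^{-N}2^N=2^{-N}.$$

If $|\rho|\le1/2$, then $Q(\rho)\le Q(1/2)$. If $|\rho|=2^{-u}$ with $0<u\le1$, Hölder's inequality gives $Q(\rho)\le Q(1/2)^u$, and $u\ge1-|\rho|$. If $|\rho|=1$, then $Q(\rho)\le1$. In all cases,

$$Q(\rho)\le2^{-(1-|\rho|)N}. \tag{B.2}$$

It remains to bound $1-|\rho|$ from below. First, $1-\rho\ge s/k\ge\ell/(2k)$. Next, since $s\le k\le d/2$,

$$1+\rho=\frac{k(d-2k)+d(k-s)}{k(d-k)}\ge\frac{d-2s}{d}\ge\frac{\ell}{4k}.$$

The last inequality follows from $d-2s\ge\ell$ if $k\ge d/4$. If $k<d/4$, it follows from $d-2s\ge d/2$ and $\ell\le2k$. Thus $1-|\rho|\ge\ell/(4k)$. Inserting this and (B.1) in (B.2) proves the second claim, with $c_1=1/(32\cdot4^{a_*})$. ∎
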